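# A Square-Root Law for the Size of Equivariant Graph Networks with k-WL Expressive Power

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard equivariant networks with the power of the $k$-Weisfeiler-Leman ($k$-WL) test process $n^k$ entries per layer on an $n$-node graph. He and Cheng (2025) reduced the number of basis elements acting on these entries. We determine how far the entries themselves can be reduced. Hidden layers may be indexed by any set on which node permutations act, fixed independently of the input graph. Depth, channels and entrywise nonlinearities are unrestricted.

For every $k\ge4$, and $n$ sufficiently large in terms of $k$, the minimum number of entries lies between $\sqrt{(k-1)!}\binom nk$ and $C^k\sqrt{k!}\binom nk$, where $C$ is an absolute constant. Up to a factor $2^{O(k)}$, the optimum is therefore $n^k/\sqrt{k!}$, the geometric mean of the numbers of $k$-tuples and $k$-sets. The upper bound is attained by an explicit sparse architecture with $2^{o(k)}$ orthogonal basis elements. Its saving is asymptotic in $k$. The lower bound shows that every irreducible representation of $S_{k-1}$ is needed to separate some pair of simple graphs.

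**Keywords:** Permutation equivariance, Expressive power, Weisfeiler-Leman, Graph neural networks, Lower bounds

## 1. Introduction

Molecules and social networks come as graphs whose nodes have no preferred order, so the networks that learn from them are built to commute with node permutations. Their strength is usually graded by the Weisfeiler-Leman hierarchy. A model has *$k$-WL power* if it can separate every pair of graphs that the $k$-WL test distinguishes.

This power is expensive. The $k$-IGN of Maron et al. (2019a,b) keeps a feature for each of the $n^k$ tuples of nodes and mixes them with $\mathrm{bell}(2k)$ basis elements. He and Cheng (2025) asked how much of this dependence on $k$ is necessary, and proposed a basis with $3(2^k-1)-k$ elements. Their layers still process $n^k$ entries.

Models on $k$-element sets (Morris et al., 2019; Zhao et al., 2022) process about $k!$ times fewer entries, but have no $k$-WL guarantee. Techniques from symmetric circuit complexity rule out going below $\binom nk$. Thus the exponent of $n$ was known, while the cost of $k$-WL power was open by a factor of $k!$.

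In this work, we close this gap up to a single-exponential factor. Let $W(n,k)$ be the least number of entries with which $k$-WL power can be achieved on $n$-node graphs, as defined in Section 3.1. We prove that for $k\ge4$ and $n\ge n_0(k)$,

$$\sqrt{(k-1)!}\,\binom nk\;\le\;W(n,k)\;\le\;C^k\sqrt{k!}\,\binom nk. \tag{1}$$

This compares with previous models as follows.

1. Full tensors are unnecessary. For large $k$ and $n\ge n_0(k)$, our network uses fewer entries and fewer operations per layer than an order-$k$ tensor network, by a factor $\sqrt{k!}/2^{O(k)}$. It needs $O(k^2)$ layers per refinement round, so the saving also holds per round. Its basis has $2^{o(k)}$ elements.

2. No choice of index set, basis, depth or activation improves the number of entries by more than $2^{O(k)}$. In particular, symmetric and antisymmetric order-$k$ tensors are too small by a factor of about $\sqrt{k!}$.

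Both $C$ and $n_0(k)$ are large, and we claim no speed-up at the small orders used in practice.

## 2. Related work

**Equivariant networks for graph learning.** Ravanbakhsh et al. (2017) described equivariant layers between permutation actions by parameter sharing. Maron et al. (2019b) gave the orthogonal basis for tensors. The resulting networks have exactly $k$-WL power (Maron et al., 2019a; Geerts, 2020). Folklore networks, including GNN-b of He and Cheng (2025), store a tensor of one lower order but still sum $n^k$ terms. A single real channel suffices to simulate color refinement (Amir et al., 2023; Bravo et al., 2024), and we reuse that argument in Lemma 2.

**Lower bounds for symmetric computation.** In a small symmetric circuit, every gate is fixed by all permutations that fix a few nodes (Anderson and Dawar, 2017; Dawar and Wilsenach, 2020). Recent work applies this support method to homomorphism polynomials (Dawar et al., 2026) and neural architectures (Bhattacharyya, 2026). Together with the graphs of Cai et al. (1992), it yields the bound $\binom nk$. It does not tell how many gates must share each support, which is our question. Our hard graphs use the parity gadgets of Cai et al., in the style of Fürer (2001). We distribute their twists according to an irreducible character.

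**Isomorphism algorithms.** Luks (1999) and Schweitzer and Wiebking (2019) test isomorphism of structures on $k$ points in time $2^{O(k)}$ times a polynomial in the input size. These algorithms make arbitrary choices, which an equivariant layer cannot do. We borrow Luks's idea of dynamic programming over subsets. We also use the Schwartz–Zippel argument (Schwartz, 1980; Zippel, 1979) and four results about groups, stated as (F1)–(F4) in Appendix A.2.

## 3. Linear layers

Throughout, $k\ge3$ and $m=k-1$. Graphs are simple and have node set $[n]$. We write $\Omega_j$ for the set of injective $j$-tuples of nodes, viewed as maps $[j]\to[n]$. Appendix A.1 fixes our conventions for $k$-WL.

### 3.1 Orthogonal bases over general index sets

An *index set* is a finite set $\mathcal X$ with an action of $S_n$. Its elements are *entries*. The equivariant affine maps on $\mathbb R^{\mathcal X}$ are

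$$L(Y)=\sum_\gamma w_\gamma B^\gamma Y+\sum_\beta b_\beta C^\beta. \tag{2}$$

Here the *equivalence classes* $\gamma$ and $\beta$ are the orbits on $\mathcal X\times\mathcal X$ and on $\mathcal X$, and $B^\gamma,C^\beta$ are their indicators. The $B^\gamma$ have disjoint supports and hence are orthogonal. With several channels, the $w_\gamma$ are matrices.

A *network on $\mathcal X$* first applies an equivariant affine map to the adjacency matrix. It then alternates layers (2) with arbitrary functions applied to each entry's channel vector. It ends with an invariant affine map followed by an arbitrary function.

We say that $\mathcal X$ has $k$-WL power if each pair of $n$-node graphs distinguished by $k$-WL is separated by some network on $\mathcal X$. Let $W(n,k)$ be the minimum of $|\mathcal X|$ over such index sets.

Taking $\mathcal X=[n]^k$ gives $k$-IGNs. A network whose layers use different index sets is a network on their union. The terms summed by a folklore layer count as entries, whether or not they are stored.

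### 3.2 The proposed index set

An *orientation* of a finite set is an ordering of it up to even permutations. A *marking* $x$ of a set $K$ consists of a weight function $x:K\to\{0,1,2,\dots\}$ and an orientation of each of its level sets. Its stabilizer in $\operatorname{Sym}(K)$ is

$$A_x=\prod_{\text{level sets }U}\operatorname{Alt}(U).$$

Put

$$d=\lfloor\sqrt k\rfloor,\qquad q=4d,\qquad \rho=41qk.$$

A marking is *light* if its total weight is at most $\rho$, and *medium* if it is at most $3\rho$. All markings below have total weight at most $9\rho$. A *flag* $(z,U,o)$ consists of a light marking $z$, a subset $U\subseteq K$, and an orientation $o$ of $U$. When $U$ is empty, we identify the flag with $z$.

A *site* is a triple $(K,B,b)$ with $b\in B\subseteq K\subseteq[n]$ and $|K|=k$. Our index set $\mathcal X_{n,k}$ has three kinds of entries:

- *tuple entries*: the elements of $\Omega_m$;
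- *face entries*: the markings of $m$-element sets of nodes;
- *site entries*: one copy of every marking and every flag of $K$ for each site $(K,B,b)$.

The tuple, marking or flag of an entry is its *tag*. The site is not part of the tag.

### 3.3 Equivalence classes

We *link* the following pairs of entries.

(I) Two markings at one site whose partitions into level sets agree after deleting some point.

(II) A flag $(z,U,o)$ and any marking at its site with weight function $2z+1_U$.

(III) Two flags $(z,U,o)$ and $(z,U\cup\{a\},o')$ at one site, where $a\notin U$.

(IV) The copies of one marking at sites $(K,B,b)$ and $(K,B\setminus\{b\},b')$.

(V) A marking at $(K,B,b)$ and any face entry on $K\setminus\{b\}$ with the same weights there.

(VI) A tuple $u$ and any face entry on its nodes whose weights are nondecreasing along $u$; also, two tuples that differ by a transposition of positions.

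Our basis consists of the equivalence classes of linked pairs, in both directions, together with the diagonal classes.

### 3.4 Difference from tensor layers

**Lemma 1** *For $n\ge2k$ we have $|\mathcal X_{n,k}|\le 2^{O(k)}\sqrt{k!}\binom nk+n^{k-1}$. The basis has $2^{o(k)}$ elements, with $2^{o(k)}|\mathcal X_{n,k}|$ nonzero coefficients in total.*

**Proof.** Since $\rho=O(k^{3/2})$, a set of at most $k$ points has at most

$$2^k\binom{9\rho+k}{k}\le 2^{O(k)}k^{k/2}\le2^{O(k)}\sqrt{k!}$$

markings. Sites and flags contribute another factor $2^{O(k)}$, and $\binom nm\le\binom nk$. This gives the first bound.

A marking with $\ell$ level sets has weight at least $\binom\ell2$, so $\ell=O(k^{3/4})$. The orbit of an entry is described by $O(k^{3/4})$ integers bounded by a polynomial in $k$. So is any neighbor of a given tuple or site entry. Hence there are $2^{o(k)}$ orbits, and these entries have $2^{o(k)}$ neighbors. Every link has a tuple or site entry at one end. □

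## 4. Properties of the linear bases

A $k$-WL update combines the colors of all faces of a $k$-tuple. In a tensor layer this is concatenation, because an entry orders its nodes. Our entries do not order their nodes, so they must recover how the faces are positioned relative to one another. Theorem 8 shows that they can.

### 4.1 Refinement property

Color each entry by its orbit, and color each tuple entry also by its adjacency pattern. One *step* replaces the color of $e$ by its old color together with the multiset

$$\{\!\{(\text{class of }(e,e'),\ \text{color of }e') : e'\text{ linked to }e\}\!\}.$$

Colors are compared across all $n$-node graphs.

**Lemma 2** *Any fixed number of steps is simulated, at one layer per step, by a one-channel network with our basis, real weights and logistic activation $\varsigma$. Its values determine the colors, and its output determines the histogram of tuple colors.*

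**Proof.** An affine input layer can encode the initial colors injectively. Let $t_1,\dots,t_r$ be the distinct preactivations of a layer over all $n$-node graphs. The analytic functions $b\mapsto\varsigma(t_i+b)$ have distinct complex poles, so they are linearly independent. For all but countably many common biases $b$, their values are therefore linearly independent over $\mathbb Q$.

A sum of these values then determines the multiset of its terms. Choose the next weights $w_\gamma$ linearly independent over the field generated by the values. The next preactivation determines each sum $B^\gamma Y$ at that entry, and hence the next color. At the end, sum over the tuple entries. □

An *object on $K$* is a finite structure built from the points of $K$ and fixed labels. Examples are subsets, markings, colorings of tuples, and lists of objects. Bijections transport objects. In particular, an ordering $u:[k]\to K$ turns a marking $p$ of $[k]$ into a marking $up$ of $K$.

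Suppose an object $\mathcal O$ on $K$ is assigned to every graph and every site with a given value of $|B|$. An entry with tag $\xi$ *knows* $\mathcal O$ if its color determines the isomorphism class of $(\mathcal O,\xi)$. We use the same term for objects on the node sets of face and tuple entries.

**Lemma 3** *Let $e,e'$ be linked entries with tags $\xi,\xi'$ on $K$. Suppose every permutation of $K$ fixing $\xi'$ fixes $\xi$. If $e'$ knows $\mathcal O$, then $e$ knows $\mathcal O$ one step later. Here a face entry on $K\setminus\{b\}$ may be regarded as a tag on $K$.*

**Proof.** Let $\bar e$ have the same new color as $e$. It has a neighbor $\bar e'$ with the color of $e'$ such that $(\xi,\xi')\cong(\bar\xi,\bar\xi')$. Some bijection maps $(\mathcal O,\xi')$ to $(\bar{\mathcal O},\bar\xi')$. By the assumption on stabilizers, it also maps $\xi$ to $\bar\xi$. □

Let $f$ be a real function of a graph, a site with the given $|B|$, and an ordering $u$ of $K$. We say that $f$ is *readable at* a marking $p$ of $[k]$ if $f(u)$ is a function of the color of $up$ at that site. For $H\le S_k$, put $E_Hf(u)=|H|^{-1}\sum_{h\in H}f(uh)$.

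**Lemma 4** *If $f$ is readable at a light marking $y$, and $p$ is medium, then $E_{A_p}f$ is readable at $p$ after $k$ more steps.*

**Proof.** Suppose $g$ is readable at $x$, and $x'$ is related to $x$ as in (I). As $h$ ranges over $A_{x'}$, the marking $uhx$ ranges uniformly over the markings $v$ with $(ux',v)\cong(x',x)$. These are all linked to $ux'$. Thus $E_{A_{x'}}g$ is readable at $x'$ one step later.

Set $p_0=y$ and $p_k=p$. For $0<j<k$, let $p_j$ have weights $2p$ on $[j]$ and $2y+1$ elsewhere, with any orientations. Its total weight is at most $8\rho+k\le9\rho$. Consecutive markings are related as in (I).

We have $A_{p_j}=P_j\times Q_j$, where $P_j$ consists of the elements of $A_p$ supported in $[j]$, and $Q_j$ of the elements of $A_y$ supported outside $[j]$. The group $Q_{j+1}$ commutes with $P_j$ and fixes $f$. Also $P_j\le P_{j+1}$. Hence

$$E_{A_{p_{j+1}}}E_{P_j}f=E_{P_{j+1}}f.$$

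By induction, $E_{P_j}f$ is readable at $p_j$ after $j$ steps. □

### 4.2 Separation property

Let $L\le S_k$. Join two points if some 3-cycle in $L$ moves both, and call the connected components the *alternating classes* of $L$. Alternating groups on overlapping sets of size at least three generate the alternating group on the union. So $L$ contains the alternating group of each class.

For a function $z$ on $[k]$, let $L_z$ be the subgroup of $L$ preserving $z$. A pair of points is *bad* if it lies in one orbit of $L_z$ but not in one alternating class of $L$.

**Lemma 5** *Let $z:[k]\to\mathbb Z$ be random. Suppose that, given $z(1),\dots,z(j-1)$, no value of $z(j)$ has probability above $k^{-1/2}$. Then the expected number of bad pairs is at most $20k$.*

**Proof.** Call two points *twins* if their transposition preserves every orbit of $L$ on injective 6-tuples. This defines an $L$-invariant equivalence relation.

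*Twin pairs.* Let $T$ be a twin class with $|T|>24\sqrt k$, and let $M$ be its setwise stabilizer in $L$. Any element of $L$ mapping a point of $T$ into $T$ belongs to $M$.

Since $\operatorname{Sym}(T)$ preserves the orbits on 6-tuples, $M$ is 6-transitive on $T$. For the same reason, the stabilizer $M_c$ of any $c\notin T$ is 5-transitive on $T$. By (F1), all these groups induce at least $\operatorname{Alt}(T)$. By (F2), so does the pointwise stabilizer in $M$ of $[k]\setminus T$. Thus $\operatorname{Alt}(T)\le L$, and $T$ contains no bad pair.

The remaining twin classes contain at most $12k^{3/2}$ pairs. A bad pair has equal $z$-values, so these contribute at most $12k$ to the expectation.

*Other pairs.* Let $a'<a$ be non-twins, and let $\tau=(a\,a')$. For some orbit $O$ on 6-tuples, $\delta=1_O-1_{\tau O}$ is nonzero. Since $\delta(\tau t)=-\delta(t)$, it is nonzero on a tuple containing $a$. After reordering coordinates, assume $a$ is in position six. Then

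$$F(\zeta)=\sum_{t:\,t_6=a}\delta(t)\prod_{i=1}^5\zeta_{t_i}^{\,i}$$

is a nonzero polynomial of degree 15 that does not involve $\zeta_a$.

If the pair is bad, then $z(a)=z(a')$, and some $g\in L_z$ maps $a$ to $a'$. The permutation $\tau g$ fixes $a$, preserves $z$, and maps $O$ to $\tau O$. Therefore $F(z)=0$.

Put $F_k=F$. Let $e_j$ be the degree of $F_j$ in $\zeta_j$, and let $F_{j-1}$ be its leading coefficient in that variable. Then $\sum_j e_j\le15$, $e_a=0$, and $F_0$ is a nonzero constant. If $F(z)=0$, some $j\ne a$ has $F_{j-1}(z)\ne0=F_j(z)$. This confines $z(j)$ to at most $e_j$ values determined by earlier choices.

The condition $z(a)=z(a')$ constrains a different choice. So the pair is bad with probability at most $\sum_j e_j/k\le15/k$. All non-twin pairs together contribute at most $7.5k$. □

Let $\mathcal P=(\mathcal P_1,\mathcal P_2)$ be a pair of objects on a $k$-element set. A light marking $z$ is *good* for $\mathcal P$ if, for $i=1,2$, the group $\operatorname{Aut}(\mathcal P_i,z)$ contains the alternating group of each of its own orbits.

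**Lemma 6** *Let $\mathcal P$ be a pair of objects on $[k]$, and let $\delta$ be a real function on its $S_k$-orbit. Suppose that*

$$\sum_{\mathcal Q:\,(\mathcal Q,y)\cong(\mathcal P,z)}\delta(\mathcal Q)=0 \tag{3}$$

*for every good $z$ and every light $y$. Then $\delta=0$.*

**Proof.** Put $\Delta=\sum_g\delta(g\mathcal P)\,g\in\mathbb R[S_k]$, and let it act on formal linear combinations of markings. The coefficient of $y$ in $\Delta z$ is $|\operatorname{Aut}(\mathcal P,z)|$ times the sum in (3). So $\Delta$ annihilates every good marking. Suppose $\Delta\ne0$.

Since $(d+1)^2>k$, the signed tensor representation in (F3) contains every irreducible representation of $S_k$. Hence the multilinear map

$$T(v_1,\dots,v_k)=\Delta(v_1\otimes\dots\otimes v_k)$$

is nonzero on some product $V_{\epsilon_1}\times\dots\times V_{\epsilon_k}$. Restrict $T$ to this product. Choose vectors $\xi_0,\dots,\xi_{q-1}$, with $2d$ in each of $V_0$ and $V_1$, such that any $d$ in the same space form a basis.

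Choose $z(1),\dots,z(k)$ successively. Take $z(j)$ uniformly among the indices with $\xi_{z(j)}\in V_{\epsilon_j}$ for which $T(\xi_{z(1)},\dots,\xi_{z(j)},\cdot,\dots,\cdot)$ remains nonzero. The excluded vectors lie in a proper subspace. Thus at least $d+1>\sqrt k$ choices remain.

Apply Lemma 5 to $L_i=\operatorname{Aut}(\mathcal P_i)$. Some outcome $z$ has at most $40k$ pairs that are bad for $L_1$ or $L_2$. Greedily color the graph of these pairs by a function $r:[k]\to\{0,1,\dots\}$. Each $r(a)$ is at most the number of earlier neighbors of $a$, so $\sum_a r(a)\le40k$.

Let $x$ be any marking with weights $z+qr$. It is light, and its weights determine both $z$ and $r$. An orbit $O$ of $L_i\cap A_x$ lies in a level set of $x$, so it contains no bad pair. It also lies in an orbit of $(L_i)_z$, and therefore in an alternating class of $L_i$. Hence $\operatorname{Alt}(O)\le L_i\cap A_x$, and $x$ is good.

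Finally, $A_x$ fixes $v=\xi_{z(1)}\otimes\dots\otimes\xi_{z(k)}$. So $gx\mapsto gv$ defines an equivariant linear map. As $\Delta v\ne0$, we get $\Delta x\ne0$, a contradiction. □

### 4.3 Joining property

In this subsection, objects $\mathcal O_1,\mathcal O_2$ are assigned to all graphs and all sites with a given $|B|$. We assume that every medium marking at these sites knows each object separately. Write $\mathcal O=(\mathcal O_1,\mathcal O_2)$.

**Lemma 7** *After $k+1$ more steps, every marking that is good for $\mathcal O$ knows $\mathcal O$.*

**Proof.** By (II) and Lemma 3, every flag knows each $\mathcal O_i$ after one step. Suppose that $k$ steps later a good marking $z$ has the same color as $z'$, whose objects are $\mathcal O'_1,\mathcal O'_2$ on $K'$.

Let $M_i=\operatorname{Aut}(\mathcal O_i,z)$, and let $\nu_i(a)$ be the isomorphism class of $(\mathcal O_i,z,a)$. The level sets of $\nu_i$ are the orbits of $M_i$. Call the level sets of $\nu=(\nu_1,\nu_2)$ *cells*. Define $\nu$ on $K'$ in the same way.

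*Matching sequences.* Distinct points $a_1,\dots,a_r$ define a flag with marking $z$, oriented by their order. Following links (III), we can answer these points one at a time by $a'_1,\dots,a'_r\in K'$. The corresponding flags have equal colors, at a time one step earlier for each added point. In particular, they agree on everything that flags knew initially.

A flag determines the multiset of $\nu_i$-values on its subset. Comparing successive flags gives $\nu(a_j)=\nu(a'_j)$. Taking $r=k$ gives a $\nu$-preserving bijection $\varphi:K\to K'$.

*A system of sign equations.* Let $\mathcal U_i$ be the family of unions of $M_i$-orbits on which every element of $M_i$ is even. It is a group under symmetric difference. Since $z$ is good, $M_i$ contains the product of the alternating groups of its orbits. By duality over $\mathbb F_2$, a permutation preserving these orbits lies in $M_i$ exactly when it is even on every $U\in\mathcal U_i$.

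Choose an isomorphism $\psi_i:(\mathcal O_i,z)\to(\mathcal O'_i,z')$. For $U\in\mathcal U_i$, let $\varepsilon_i(U)$ be the sign of $\psi_i^{-1}\varphi$ on $U$. This is a homomorphism independent of the choice of $\psi_i$. For a cell-preserving permutation $g$, the map $\varphi g$ is an isomorphism $(\mathcal O,z)\to(\mathcal O',z')$ exactly when

$$\operatorname{sgn}(g|_U)=\varepsilon_i(U)\qquad(i=1,2,\ U\in\mathcal U_i).$$

The unknowns are the signs of $g$ on the non-singleton cells, which can be chosen freely. By linear algebra, the system is solvable provided that $\varepsilon_1(U_1)=\varepsilon_2(U_2)$ whenever $U_1\in\mathcal U_1$ and $U_2\in\mathcal U_2$ contain the same non-singleton cells.

*Consistency.* List the points of these common cells as $a_1,\dots,a_s$, and answer them as above. The answers are a rearrangement of $\varphi(a_1),\dots,\varphi(a_s)$, of some sign $\eta$.

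For each $i$, continue this same list through the rest of $U_i$. The added points are singleton cells, so their answers are their images under $\varphi$. The final flags know $\mathcal O_i$. Thus some choice of $\psi_i$ maps the oriented list to the oriented answers. Hence $\varepsilon_i(U_i)=\eta$ for both $i$. □

**Theorem 8** *Under the assumption of this subsection, every medium marking knows $\mathcal O$ after $2k+1$ more steps.*

**Proof.** Let medium markings $x,x'$ have equal colors at that time. Write $x=up$ and $x'=u'p$ for one marking $p$ of $[k]$. Put $\mathcal P=u^{-1}\mathcal O$ and $\mathcal P'=u'^{-1}\mathcal O'$. Let $\mu,\mu'$ be the uniform distributions on their $A_p$-orbits.

Let $z$ be good for $\mathcal P$, and let $y$ be light. By Lemma 7, the function

$$f(v)=\mathbf 1\big[(\mathcal O,vy)\cong(\mathcal P,z)\big]$$

is readable at $y$ after $k+1$ steps. Lemma 4 gives $E_{A_p}f(u)=E_{A_p}f(u')$. This is (3) for the restriction of $\mu-\mu'$ to the orbit of $\mathcal P$.

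Lemma 6 now gives $\mu'(\mathcal P)=\mu(\mathcal P)>0$. So an element of $A_p$ maps $\mathcal P'$ to $\mathcal P$, and $(\mathcal O,x)\cong(\mathcal O',x')$. □

## 5. The expressive power of graph neural networks

### 5.1 k-WL discriminative power

For $u\in\Omega_m$, let $c_0(u)$ be its adjacency pattern, and put

$$c_{t+1}(u)=\Big(c_t(u),\ \{\!\{(c_t(u[1\to w]),\dots,c_t(u[m\to w])):w\notin u\}\!\}\Big). \tag{4}$$

Here $u[i\to w]$ replaces position $i$ by $w$. This is the folklore refinement on injective tuples. Its histograms distinguish every pair of graphs that $k$-WL distinguishes (Appendix A.1).

**Theorem 9** *Let $k\ge3$ and $n\ge2k$. There is a one-channel network on $\mathcal X_{n,k}$, with real weights and the basis of Section 3.3, that separates all pairs of $n$-node graphs distinguished by $k$-WL. It uses $O(k^2)$ layers per round of (4).*

**Proof.** Initially the color of a tuple determines $c_0$. Assume that it determines $c_t$. We show that it determines $c_{t+1}$ after $O(k^2)$ steps. Lemma 2 then completes the proof.

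For $B\subseteq K$, let $\mathcal F_B$ be the object on $K$ consisting of $B$ and the $c_t$-colors of all orderings of the sets $K\setminus\{b\}$, $b\in B$.

*Reading one face.* After $m$ steps along transposition links, a tuple determines $c_t$ on each of its rearrangements. Apply Lemma 3 along (VI) and then (V). Every marking at $(K,B,b)$ now knows $\mathcal F_{\{b\}}$.

*Combining the faces.* We show by induction on $|B|$ that medium markings at $(K,B,b)$ learn $\mathcal F_B$. The case $|B|=1$ is done. Otherwise they learn $\mathcal F_{B\setminus\{b\}}$ through (IV) and Lemma 3. Theorem 8 joins this object with $\mathcal F_{\{b\}}$, and the pair determines $\mathcal F_B$. The induction takes $O(k^2)$ steps.

*Summing over the new node.* For an object $\mathcal Q$ on $[k]$, let $N_u(\mathcal Q)$ count the nodes $w\notin u$ with $(u,w)^{-1}\mathcal F_K=\mathcal Q$, where $K$ is the node set of $(u,w)$. These counts determine the multiset in (4).

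Fix a light marking $y$ of $[k]$, and a marking $y_0$ of $[m]$ with the restricted weights. As $w$ varies, the entries $(u,w)y$ at the sites $(K,K,w)$ form one orbit of the stabilizer of the face entry $uy_0$. They are linked to it by (V), so this face entry learns the multiset of their colors.

Through (VI), the tuple $u$ learns the color of $uy_0$ within $m+1$ further steps. It therefore determines

$$\sum_{\mathcal Q:\,(\mathcal Q,y)\cong(\mathcal P,z)}N_u(\mathcal Q)$$

for all objects $\mathcal P$ and all light $y,z$. If $u,u'$ have equal colors, apply Lemma 6 to $N_u-N_{u'}$ on each orbit, with both objects equal to $\mathcal P$. It gives $N_u=N_{u'}$. □

### 5.2 Graph isomorphism tests that require large layers

**Theorem 10** *Let $k\ge4$ and $n\ge n_0(k)$. For each irreducible representation $\lambda$ of $S_m$, of dimension $f_\lambda$, there are simple $n$-node graphs $G_\lambda,G'_\lambda$ that $k$-WL distinguishes and that have the following properties.*

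*(a) If a network on $\mathcal X$ separates $G_\lambda$ from $G'_\lambda$, then some orbit of $\mathcal X$ has at least $f_\lambda\binom nk$ entries.*

*(b) If each of these pairs is separated by some network on $\mathcal X$, then $|\mathcal X|\ge\binom nk\sum_\lambda f_\lambda$.*

We first construct the graphs. This subsection is independent of Section 4.

**Construction.** Let $\chi$ be the character of $\lambda$, and put $M=f_\lambda$. Its values are integers in $[-M,M]$. An *arm* is an element $w=(\pi_w,r)$ of $S_m\times[2M]$. For $i,a\in[m]$ and each arm $w$, consider the following equations over $\mathbb F_2$, with right-hand side $\theta$:

$$\begin{aligned}
C_{iw}:&\quad y_i+\sum_{a\ne i}x_{iaw}=\theta(C_{iw}),\\
D_{aw}:&\quad z_{aw}+\sum_{i\ne a}x_{iaw}=\theta(D_{aw}),\\
E_w:&\quad \sum_a z_{aw}=\theta(E_w).
\end{aligned}$$

Group them into *gadgets*. Core $i$ contains $C_{iw}$ for all $w$. Spoke $(a,w)$ contains $D_{aw}$, and hub $w$ contains $E_w$.

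The graph $G(\theta)$ has one node for each gadget and each satisfying assignment of that gadget's variables. Nodes of different gadgets are adjacent if the gadgets share a variable and the assignments agree on it. Give all core nodes one color, all hub nodes another, and the nodes of spoke $(a,w)$ the color $\pi_w^{-1}(a)$.

To remove the colors, add one marker for each color, adjacent to all nodes of that color. Attach leaves so that the markers have distinct degrees exceeding all other degrees. Then pad with isolated nodes to reach $n$ nodes. The added nodes do not depend on $\theta$, and we call them *inert*. Color refinement recovers the original colors.

In both $G=G_\lambda$ and $G'=G'_\lambda$, the right-hand side vanishes outside the hubs. We set

$$\theta(E_{(\pi,r)})=0\iff
\begin{cases}r\le M+\chi(\pi)&\text{in }G,\\ r\le M&\text{in }G'.\end{cases}$$

A *transversal* is an $m$-tuple $u$ with one node in each core. Define $\sigma_u\in S_m$ by letting $u_j$ lie in core $\sigma_u(j)$. Put

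$$b_w(u)=\theta(E_w)+\sum_i y_i(u).$$

The assignments in $u$ extend to a solution of the spoke and hub equations of $w$ exactly when $b_w(u)=0$. The extension is then unique.

**Lemma 11** *$k$-WL distinguishes $G$ from $G'$.*

**Proof.** Consider the colored pattern with core nodes $p_1,\dots,p_m$, a hub $h$, and spokes $s_1,\dots,s_m$ of colors $1,\dots,m$. Join $s_j$ to $h$ and to every $p_i$ with $i\ne j$.

A color-preserving homomorphism sends the hub and spokes into one arm $w$. It sends $(p_1,\dots,p_m)$ to a transversal $u$ with $\sigma_u=\pi_w$. The number of homomorphisms extending a given transversal is therefore $M$ in $G'$ and

$$M+(-1)^{\sum_i y_i(u)}\chi(\sigma_u)$$

in $G$. For each $\sigma_u$, the two signs occur equally often.

Glue two copies of the pattern along the $p_i$. The resulting homomorphism count is the sum of the squares of these numbers, so it is larger in $G$. The glued pattern has treewidth at most $m$: for each copy, use the bag $\{p_1,\dots,p_m,h\}$ with child bags in which $s_j$ replaces $p_j$. Appendix A.1 now applies. □

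**An equivalence on tuples.** There are two kinds of isomorphisms between the graphs $G(\theta)$. Both fix the inert nodes.

- A *translation* adds a fixed assignment $g$ to all local assignments. It replaces $\theta$ by $\theta+\partial g$, where $\partial g$ is the vector of left-hand sides at $g$.
- A *relabeling* applies $\sigma\in S_m$ to the indices $i,a$, and a permutation $\beta$ to the arms, where $\pi_{\beta(w)}=\sigma\pi_w$.

A *region* is either one core, or the hub and spokes of one arm. Let $u$ be a tuple in $G(\theta)$ and $u'$ a tuple in $G(\theta')$. Write $u\equiv u'$ if translations and relabelings take $(\theta,u)$ to some $(\theta'',u')$ with $\theta''=\theta'$ on every region touched by $u'$.

This is an equivalence relation, because both operations preserve agreement on touched regions. It preserves adjacency patterns. It also survives permuting or deleting positions, and the empty tuples are equivalent.

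**Lemma 12** *Let $u\equiv u'$ be injective tuples of length at most $m$ that are not transversals. There is a bijection $v\mapsto v'$ between the remaining nodes with $(u,v)\equiv(u',v')$.*

**Proof.** We may assume that $u=u'$ and that $\delta=\theta+\theta'$ vanishes on touched regions. Map inert nodes and nodes of touched regions to themselves.

For each untouched region $R$, we find a translation $g$ fixing $u$ such that $\delta+\partial g$ vanishes on $R$ and on all touched regions. This translation gives the bijection on $R$.

Regard the equations with index $w$ as vertices, and the variables $x_{iaw},z_{aw}$ as edges between the two equations containing them. Flipping the variables along a path changes $\delta$ only at its ends. The flip fixes $u$ if no gadget on the path contains a node of $u$.

If $R$ is an arm $w$, choose an untouched core $i$. Move all nonzero values of $\delta$ in $R$ to $C_{iw}$ along paths through $R$.

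Now let $R$ be core $i$. Call $w$ *open* if a path avoiding the gadgets of $u$ joins $C_{iw}$ to an equation in another untouched region. Every untouched arm is open. We claim that at most one arm is not open.

If $i$ is the only untouched core, then $u$ has at most one node outside the cores, and the claim follows. Otherwise choose another untouched core $i'$. There are $m-1$ paths from $C_{iw}$ to $C_{i'w}$ with disjoint interiors inside arm $w$. One passes through each $D_{aw}$ with $a\notin\{i,i'\}$, and one passes through $D_{i'w},E_w,D_{iw}$. An arm that is not open thus contains at least $m-1$ nodes of $u$. Since $2(m-1)>m$, the claim follows.

If an arm $w_0$ is not open and $\delta(C_{iw_0})=1$, flip $y_i$. This changes $\delta$ at every $C_{iw}$ and nowhere else. Then clear the remaining values in core $i$ along the paths of the open arms. □

Let $\mathcal A_j$ be the space of real functions on the injective $j$-tuples of both $G$ and $G'$ that are constant on equivalence classes. Put $\Sigma f(u)=\sum_{v\notin u}f(u,v)$. Lemma 12 gives

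$$\Sigma\mathcal A_j\subseteq\mathcal A_{j-1}\qquad(1\le j\le m). \tag{5}$$

At order $k$, the only obstruction is the representation $\lambda$.

**Lemma 13** *Let $f\in\mathcal A_k$ be invariant under a group $H_0\le S_m$ acting on its first $m$ positions. If $\lambda$ has no nonzero $H_0$-fixed vector, then $\Sigma f\in\mathcal A_m$.*

**Proof.** By Lemma 12, it suffices to show that $\Sigma f$ has the same value at all transversals of both graphs.

Let $u,u'$ be transversals. Relabel so that $\sigma_u=\sigma_{u'}$. Different cores share no variables, so a translation takes $u$ to $u'$. The remaining difference $\delta$ between the right-hand sides vanishes on the cores. Thus core and inert nodes contribute equally to $\Sigma f(u)$ and $\Sigma f(u')$.

Next, suppose that before relabeling the arms $w,w'$ satisfy

$$\sigma_u^{-1}\pi_w=\sigma_{u'}^{-1}\pi_{w'},\qquad b_w(u)=b_{w'}(u').$$

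Choose the relabeling to send $w$ to $w'$. Adding the equations of that arm shows that $\delta$ sums on it to $b_w(u)+b_{w'}(u')=0$. Flipping suitable variables $z_{aw'}$ therefore clears the whole arm while fixing $u'$. So the two arms contribute equally.

The contribution of arm $w$ is thus $F(\sigma_u^{-1}\pi_w,b_w(u))$, for one function $F$ common to both graphs. Since $\sigma_{uh}=\sigma_uh$ and $b_w(uh)=b_w(u)$, invariance of $f$ gives $F(h\tau,b)=F(\tau,b)$ for $h\in H_0$.

In $G'$, the arms contribute $M\sum_\tau(F(\tau,0)+F(\tau,1))$. In $G$, there is the additional term

$$\pm\sum_{\tau\in S_m}\chi(\sigma_u\tau)\big(F(\tau,0)-F(\tau,1)\big).$$

The operator $\sum_{h\in H_0}\lambda(h)$ is zero, so $\sum_{h\in H_0}\chi(\sigma_uh\tau)=0$. Hence the additional term vanishes on every coset $H_0\tau$. □

**Proof of Theorem 10.** Take $n$ large enough for the construction and (F4), with $n\ge2k+2$ and $\binom n{k+1}\ge m!\binom nk$. If an orbit of $\mathcal X$ has at least $\binom n{k+1}$ entries, both conclusions hold.

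Otherwise, (F4) shows that every $\operatorname{Alt}([n])$-orbit of $\mathcal X$ has the form $\Omega_j/H$, where $j\le k$ and $H\le S_j$ permutes positions. A channel on this orbit lifts to an $H$-invariant function on $\Omega_j$.

Suppose that $\lambda$ occurs in none of the $S_m$-representations $\mathbb R[S_k/H]$ belonging to orbits with $j=k$. By Frobenius reciprocity, it has no nonzero fixed vector under any of the groups $\sigma H\sigma^{-1}\cap S_m$. We show that every lifted channel of the network, evaluated on $G$ and $G'$, lies in its space $\mathcal A_j$.

This holds for the input and is preserved by biases and entrywise functions. A lifted equivariant linear map has coefficients depending only on the equality pattern of its two tuples, because $n\ge2k+2$. By inclusion–exclusion, it is a linear combination of maps that sum over all injective source tuples agreeing with the target in prescribed positions.

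Each such map permutes positions, applies $\Sigma$ some number of times, and evaluates the result on a subtuple of the target. Lemma 13 covers an application of $\Sigma$ at order $k$, and (5) covers all others. This proves the claim by induction over the layers. The invariant output lies in $\mathcal A_0$, so it is equal on $G$ and $G'$.

Separation therefore forces $\lambda$ to occur in some $\mathbb R[S_k/H]$. Since $|\Omega_k/H|=\binom nk|S_k/H|$, this proves (a). Under the hypothesis of (b), the direct sum of these representations contains every $\lambda$. Comparing dimensions proves (b). □

### 5.3 The optimal size

**Corollary 14** *There is an absolute constant $C$ such that (1) holds for all $k\ge4$ and $n\ge n_0(k)$. In this range,*

$$2^{-O(k)}\frac{n^k}{\sqrt{k!}}\le W(n,k)\le2^{O(k)}\frac{n^k}{\sqrt{k!}}.$$

*The displayed estimates also hold for the smallest possible size of the widest layer when layers may use different index sets.*

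**Proof.** The upper bound follows from Lemma 1 and Theorem 9, since $n^{k-1}\le\binom nk$ for large $n$. For the lower bound, use Theorem 10(b) and $\sum_\lambda f_\lambda\ge(\sum_\lambda f_\lambda^2)^{1/2}=\sqrt{m!}$.

There are at most $2^m$ irreducible representations of $S_m$, so one has $f_\lambda\ge\sqrt{m!/2^m}$. Theorem 10(a) gives the statement about the widest layer. □

## 6. Conclusion

For $k\ge4$ and sufficiently large graphs, equivariant networks with input-independent index sets need $n^k/\sqrt{k!}$ entries for $k$-WL power, up to a factor $2^{O(k)}$, and this many suffice. The square root has the same origin in both bounds. Summing over a node must transmit every irreducible representation of $S_{k-1}$. One copy of each carries enough information, whereas a full tensor contains the regular representation.

It remains open to determine the exponential factor, the exact optimum at $k=3$ and $k=4$, and the optimum when $n$ is only polynomial in $k$.

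## Appendix A. Preliminaries

### A.1 The k-WL test

We follow the convention of He and Cheng (2025), in which $k$-WL is equivalent to folklore $(k-1)$-WL. We use two standard facts.

- $k$-WL fails to distinguish two graphs exactly when Duplicator wins the bijective $k$-pebble game (Cai et al., 1992; Hella, 1996).
- Graphs not distinguished by $k$-WL have equal homomorphism counts from patterns of treewidth at most $k-1$, also with node colors (Dvořák, 2010).

To justify (4), let $c$ be its stable coloring over all $n$-node graphs. Suppose two graphs have equal $c$-histograms. Call a partial map *safe* if it is contained in a map $u\mapsto u'$ with $c(u)=c(u')$. The empty map is safe.

Suppose the position after lifting a pebble is safe, witnessed by $u,u'$. Stability gives a bijection $w\mapsto w'$ between the remaining nodes under which all corresponding faces of $(u,w)$ and $(u',w')$ have equal colors. Duplicator plays this bijection together with $u\mapsto u'$.

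Every restriction of the new position to at most $m$ nodes is safe. Since $m\ge2$, the position is a partial isomorphism. So Duplicator wins, and $k$-WL does not distinguish the graphs.

### A.2 Results on permutation groups and representations

**(F1)** A 5-transitive permutation group of degree greater than 24 contains the alternating group. This follows from the classification of finite simple groups (Dixon and Mortimer, 1996, Section 7.3).

**(F2)** Let $M\le S_k$, and let $\phi:M\to S_r$ be a homomorphism whose image contains $\operatorname{Alt}([r])$, where $r>\max\{8,2+\log_2k\}$. Let $U$ be the set of points $c$ for which $\phi(M_c)$ contains $\operatorname{Alt}([r])$. Then the image of the pointwise stabilizer of $U$ also contains $\operatorname{Alt}([r])$ (Babai, 2016, Theorem 1.3.1(a)).

**(F3)** Let $V_0,V_1$ be real vector spaces of dimension $d$. Let $S_k$ permute the factors of $(V_0\oplus V_1)^{\otimes k}$, with a sign $-1$ for each pair of $V_1$-factors whose order is reversed. The irreducible representation indexed by a partition $\lambda$ occurs exactly when $\lambda_{d+1}\le d$ (Berele and Regev, 1987).

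**(F4)** For fixed $k$ and sufficiently large $n$, every subgroup of $\operatorname{Alt}([n])$ of index less than $\binom n{k+1}$ lies between the pointwise and setwise stabilizers, in $\operatorname{Alt}([n])$, of a set of at most $k$ points (Dixon and Mortimer, 1996, Theorem 5.2A).

## References

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 60(3), 2017.

L. Babai. Graph isomorphism in quasipolynomial time. arXiv:1512.03547v2, 2016.

A. Berele and A. Regev. Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras. *Advances in Mathematics*, 64(2), 1987.

D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

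C. Bravo, A. Kozachinskiy, and C. Rojas. On dimensionality of feature vectors in MPNNs. In *ICML*, 2024.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.

A. Dawar, B. Pago, and T. Seppelt. Symmetric algebraic circuits and homomorphism polynomials. In *ITCS*, 2026.

A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. In *ICALP*, 2020.

J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64(4), 2010.

M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. In *ICALP*, 2001.

F. Geerts. The expressive power of kth-order invariant graph networks. arXiv:2007.12035, 2020.

J. He and M. X. Cheng. Orthogonal bases for equivariant graph learning with provable k-WL expressive power. *Journal of Machine Learning Research*, 26:1–35, 2025.

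L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129(1), 1996.

E. M. Luks. Hypergraph isomorphism and structural equivalence of Boolean functions. In *STOC*, 1999.

H. Maron, H. Ben-Hamu, H. Serviansky, and Y. Lipman. Provably powerful graph networks. In *NeurIPS*, 2019a.

H. Maron, H. Ben-Hamu, N. Shamir, and Y. Lipman. Invariant and equivariant graph networks. In *ICLR*, 2019b.

C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

S. Ravanbakhsh, J. Schneider, and B. Póczos. Equivariance through parameter-sharing. In *ICML*, 2017.

J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4), 1980.

P. Schweitzer and D. Wiebking. A unifying method for the design of algorithms canonizing combinatorial objects. In *STOC*, 2019.

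L. Zhao, L. Härtel, N. Shah, and L. Akoglu. A practical, progressively-expressive GNN. In *NeurIPS*, 2022.

R. Zippel. Probabilistic algorithms for sparse polynomials. In *EUROSAM*, 1979.
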